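# Covariance Collapse of the Adaptive Metropolis Algorithm on a Bounded Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** When sampling with the Adaptive Metropolis algorithm, the proposal covariance is learned from the past of the chain, and a small multiple of the identity is added to keep it nondegenerate. This term is often seen as a device for proofs, and Vihola (2011) asked whether the algorithm can collapse without it. In this work, we show that it can. In every dimension and for every scaling factor below an absolute constant, we construct a compactly supported density on which, with probability as close to one as desired, the learned covariance degenerates at a polynomial rate and the chain approaches a hyperplane of zero mass. This covers the standard factor $2.38/\sqrt d$ in high dimension. With any positive regularization, the algorithm converges to this same target.

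## 1 Introduction

When running a random-walk Metropolis chain, a good proposal covariance is a multiple of the covariance of the target, which is unknown. The Adaptive Metropolis (AM) algorithm of Haario et al. (2001) uses instead the empirical covariance $S_n$ of the chain, plus a term $\epsilon I$. This term breaks affine invariance and has to be tuned to the unknown scale of the target.

In this work, we study the algorithm with $\epsilon=0$. Vihola (2011) asked whether it can *collapse*, that is, whether an eigenvalue of $S_n$ can tend to zero. The evidence pointed to a negative answer: on a regular target, very small proposals are almost always accepted, so the chain diffuses and its covariance grows back.

We show that adaptation can also drive the chain through an infinite sequence of smaller and smaller scales. Our contributions are as follows:

- We prove that AM can collapse, with high probability, on a compactly supported target (Thm. 1). The law of large numbers and convergence in distribution then both fail (Corollary 1), whereas any $\epsilon>0$ gives convergence in distribution (Prop. 1).
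- We give an exponential bound on the occupation times of AM that holds for an *arbitrary* target and needs no drift or minorization condition (Prop. 2).

Our target density is unbounded, and the scaling factor has to be below an absolute constant. We return to these two restrictions in §4.

### 1.1 Related Work

Haario et al. (2001) proved a strong law of large numbers for $\epsilon>0$ and bounded densities with bounded support. Saksman and Vihola (2010) extended it to targets with super-exponential tails and regular contours. Other analyses stabilize the covariance by reprojections (Andrieu and Moulines, 2006) or by eigenvalue constraints (see Laitinen and Vihola, 2024). The recent result of Chotard (2026) assumes a continuous density and boundedness conditions on the chain. All these works give sufficient conditions for convergence.

The closest work is that of Vihola (2011), whose recursion we use. For $\epsilon=0$, he proves that $S_n$ diverges on a flat improper target, and that it stays away from zero in dimension one when $\log\pi$ is uniformly continuous. He also excludes collapse, under a mild condition, when a fixed component is mixed into the proposal. To our knowledge, no example of collapse was known.

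Adaptive samplers that fail to converge have been constructed before (Roberts and Rosenthal, 2007; Łatuszyński et al., 2013). There, the adaptation rule is designed for the counterexample. Here the rule is given and we only choose the target.

Finally, bounding exponential moments through a Dirichlet form is classical for homogeneous Markov processes (Lezaud, 1998; Wu, 2000), and Prop. 2 extends this method to AM. Its division of time according to the growth of a determinant is borrowed from linear bandits (Abbasi-Yadkori et al., 2011).

## 2 A Simple Multiscale Target

**The algorithm.** Let $\pi$ be a density on $\mathbb R^d$, $\theta>0$ and $\epsilon\ge0$. Start from $X_1=M_1=x_1$ and $V_1=S_1\succ0$. At *step $n$*, propose
$$X_n+\theta(S_n+\epsilon I)^{1/2}Z_{n+1},\qquad Z_{n+1}\sim\mathcal N(0,I).$$
A proposal $x'$ from $x$ is accepted with probability $\alpha(x,x'):=\min\{1,\pi(x')/\pi(x)\}$. This defines $X_{n+1}$. Then, with $D_n:=X_{n+1}-M_n$, set
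$$M_{n+1}=M_n+\frac{D_n}{n+1},\qquad V_{n+1}=V_n+D_nD_n^\top,\qquad S_{n+1}=\frac{V_{n+1}}{n+1}.\tag{1}$$
The standard choice is $\theta=2.38/\sqrt d$ (Roberts et al., 1997). The scatter matrix $\Sigma_n:=\sum_{m\le n}(X_m-M_n)(X_m-M_n)^\top$ equals $\sum_{m<n}\frac m{m+1}D_mD_m^\top$, so
$$\Sigma_n\preceq V_n-S_1\preceq2\Sigma_n.\tag{2}$$

**The target.** Write $y(x)$ for the first coordinate of $x$, and let $H:=\{y=0\}$. For an integer $Q\ge d$, define the *anchors*
$$z_k:=(0,t_k,t_k^2,\dots,t_k^{d-1}),\qquad t_k:=(k\bmod Q)/Q.$$
Any $d$ anchors from distinct residue classes form an affine basis of $H$. When $d=1$ they all equal $0$.

For $k\ge k_0\ge2$, consider the disjoint boxes
$$p_k:=z_k+100^{-k}e_1,\qquad B_k:=p_k+[0,k^{-2}100^{-k}]\times[0,k^{-2}]^{d-1},$$
of volume $v_k=k^{-2d}100^{-k}$. Our target is uniform on each box and vanishes elsewhere, with
$$\pi(B_k)\propto k^{-2}.\tag{3}$$
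Its value $\pi_k:=\pi(B_k)/v_k$ on $B_k$ is at least $1$ and increases with $k$. We initialize with
$$x_1=p_{k_0},\qquad S_1=\operatorname{diag}(1,L,\dots,L),\qquad L:=100^{2k_0}.\tag{4}$$

## 3 Adaptation as a Source of Collapse

### 3.1 Regularized dynamics

We first check that the regularized algorithm is valid on this target.

**Proposition 1.** *For the target (3), the initialization (4), and any $\theta,\epsilon>0$, the law of $X_n$ converges to $\pi$ in total variation.*

The proof uses standard tools and is given in §A.1.

### 3.2 Unregularized dynamics

From now on $\epsilon=0$. Our main result is the following theorem, proved in §A.3.

**Theorem 1.** *There is an absolute constant $\theta_0>0$ with the following property. For every $d\ge1$, $\theta\in(0,\theta_0]$ and $\delta>0$, one can choose $Q$ and $k_0$ in (3) and (4) so that, with probability at least $1-\delta$,*
$$e_1^\top S_ne_1\le2n^{-1/2}\quad\text{and}\quad y(X_n)\le6n^{-1/4}\sqrt{\log n}\qquad\text{for all }n\ge L.$$

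The algorithm is equivariant under invertible affine maps, and such a map sends (4) to any prescribed initialization. Since $y>0$ on the support of $\pi$, we obtain the following.

**Corollary 1.** *Let $\theta\le\theta_0$, for instance $\theta=2.38/\sqrt d$ with $d\ge(2.38/\theta_0)^2$. For every $x_1$, $S_1\succ0$ and $\delta>0$, there are a compactly supported density $\pi$ with $\pi(x_1)>0$ and an affine function $f$ such that, with probability at least $1-\delta$,*
$$\lambda_{\min}(S_n)=O(n^{-1/2})\qquad\text{and}\qquad\frac1n\sum_{m\le n}f(X_m)\to0<\int f\,d\pi.$$
*Moreover, $\liminf_n\|\mathrm{Law}(X_n)-\pi\|_{\rm TV}\ge1-\delta$.*

**Sequential loss of scales.** The intuition is as follows. Let $s$ be the proposal scale along $e_1$ at time $n$. In $n$ steps, the chain reaches the boxes whose distance to $H$ lies roughly between $s/n$ and $s\sqrt{\log n}$. There are about $\log n$ such boxes, and they have comparable masses. The variance along $e_1$ is therefore of order $(s\sqrt{\log n})^2/\log n=s^2$. The current estimate of this variance is $s^2/\theta^2$, so for small $\theta$ the estimate decreases and the outermost box goes out of reach.

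The chain could be stranded in that box, and adaptation is what prevents it. While the chain sits far from its mean, the covariance grows in the direction of the way back. Each box is thus cut off at a time when the chain is not in it. The anchors keep the other $d-1$ directions from degenerating in the meantime.

**Why the analysis is delicate.** Some relevant transitions have probability close to $1/n$. They occur on nearly the same time scale as the adaptation, so we cannot freeze $S_n$ and wait for the chain to mix. We use instead the monotonicity of $V_n$.

**Occupation times.** Let $q_m$ be the density of $\mathcal N(0,\theta^2S_m)$ and $\|v\|_m:=|S_m^{-1/2}v|/\theta$. Fix an integer $N$ and set $\ell:=\log N$ and $\Lambda_m:=\log\det V_m+\log m$. The *window* of $\sigma\in[N,2N)$ is the interval
$$\{m\in[\sigma,2N):\Lambda_m\le\Lambda_\sigma+\ell^{-3}\}.$$
A time $m$ in this window is *alive* if $\|X_{j+1}-X_j\|_\sigma\le\ell$ for all $\sigma\le j<m$. With $\bar q(v):=q_\sigma(v)\mathbf 1\{\|v\|_\sigma\le\ell\}$, define
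$$\mathcal E(f):=\frac12\iint(f(x')-f(x))^2\,\bar q(x'-x)\min\{\pi(x),\pi(x')\}\,dx\,dx'$$
and $a(x):=\int\bar q(x'-x)\alpha(x,x')\,dx'$. We write $\mathcal F_m$ for the history up to time $m$.

**Proposition 2.** *Let $\pi$ be any density and let $N$ be large enough, depending on $d$. Condition on $\mathcal F_\sigma$ and write $x=X_\sigma$. Suppose that a measurable $\varphi:\mathbb R^d\to[-\frac12,\frac12]$ satisfies*
$$\int\varphi f^2\,d\pi\le\tfrac12\mathcal E(f)\ \text{ for all }f\in L^2(\pi),\qquad\varphi(x)\le\tfrac12a(x).\tag{5}$$
*Then*
$$\mathbb E\sum_{m\text{ alive}}\exp\Big(\sum_{j=\sigma}^m\varphi(X_j)\Big)\le24N^2\Big(1+\sqrt{q_\sigma(0)/\pi(x)}\Big).$$

This result is proved in §A.2.

*Proof sketch of Thm. 1.* By Prop. 2, each well-connected box is occupied during a fraction $O(1/\log n)$ of the time. Two kinds of boxes remain. For the outermost reachable box, the exit probability increases during a visit, so the time spent there is controlled by the time spent in its neighbor. For the very small boxes, we compare entrance and exit probabilities directly. Together, these estimates show that $\sum_{m\le n}y(X_m)^2$ grows more slowly than $\sqrt n$ and that the chain keeps visiting the vicinity of enough anchors. ∎

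## 4 Discussion

The AM algorithm can collapse without the covariance lower bound, even with its standard scaling and on a bounded domain. A convergence theorem for $\epsilon=0$ must therefore make some assumption on the local structure of the target, since no tail condition excludes our example.

Two questions are not settled here. Our density is unbounded near $H$, and we do not know whether collapse can occur for a bounded density with bounded support. Also, the mechanism needs $\theta$ below a constant, which we did not optimize, so the standard scaling is covered only in high dimension.

## A Proofs of the Propositions and of the Theorem

### A.1 Proof of Prop. 1

Let $P_\Gamma$ be the Metropolis kernel with proposal covariance $\theta^2\Gamma$, and let $\Gamma_n:=S_n+\epsilon I$. By Roberts and Rosenthal (2007), the conclusion holds if:

1. $\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|_{\rm TV}\to0$ in probability;
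2. for each $\eta>0$, the times $\inf\{t:\|P^t_{\Gamma_n}(X_n,\cdot)-\pi\|_{\rm TV}\le\eta\}$ are bounded in probability.

Since the support is bounded, $\Gamma_n$ stays in a compact set $\mathcal G$ of positive definite matrices and changes by $O(1/n)$ per step. This gives the first condition.

Proposal densities between points of the support lie in a fixed interval $[c,C]$ with $c>0$. For $k>k_0$, a step enters $B_k$ with probability at most $Cv_k$, and a step from $B_k$ goes to $B_{k_0}$ with probability at least $c\,\pi(B_{k_0})/\pi_k$. Summing over the last entrance time gives
$$\mathbb P(X_n\in B_k)\le\frac{C\,\pi(B_k)}{c\,\pi(B_{k_0})}.$$
It therefore suffices to bound the mixing times on each compact set $B_k\times\mathcal G$.

The distance $\|P^t_\Gamma(x,\cdot)-\pi\|_{\rm TV}$ decreases to zero in $t$, as it does for every $\pi$-irreducible aperiodic Metropolis kernel (Tierney, 1994). It is continuous on $B_k\times\mathcal G$, because the mass of the atom at $x$ is continuous and the absolutely continuous part is continuous in $L^1$. By Dini's theorem, the convergence is uniform. ∎

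### A.2 Proof of Prop. 2

**Expansion of the proposal.** Let $\rho:=\ell^{-3}$. In the window, $R_m:=V_\sigma^{1/2}V_m^{-1}V_\sigma^{1/2}$ decreases from $I$ in the semidefinite order, and $\operatorname{tr}(I-R_m)\le-\log\det R_m\le\rho$. The entries of a positive semidefinite matrix are bounded by its trace, so each entry of $R_m$ has total variation at most $\rho$. Hence each entry of $\frac m\sigma R_m$ has total variation at most $4\rho$. That of $\log\det S_m$ is at most $d\rho$.

With $\zeta:=S_\sigma^{-1/2}v/\theta$, we have
$$\log\frac{q_m(v)}{q_\sigma(v)}=-\frac12\log\frac{\det S_m}{\det S_\sigma}-\frac12\zeta^\top\Big(\frac m\sigma R_m-I\Big)\zeta.$$
This is a combination of the $d^2+1$ even functions $1$ and $\zeta_i\zeta_j/\ell^2$, which are bounded by $1$ on $\{|\zeta|\le\ell\}$. Its coefficients are adapted, start at $0$, and have total variation at most $2/\ell$. A product of $r$ such coefficients has total variation at most $r(2/\ell)^r$. Expanding the exponential gives, for $\|v\|_\sigma\le\ell$,
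$$q_m(v)=q_\sigma(v)\Big(1+\sum_jc_j(m)\psi_j(v)\Big).\tag{6}$$
Here $\psi_j$ is even with $|\psi_j|\le1$, and $c_j$ is adapted, starts at $0$, and has total variation at most a deterministic $\rho_j>0$. For large $N$ we have $\sum_j\rho_j\le1/8$. We keep $c_j$ constant after the window ends.

**Occupation densities.** Let $T$ be the first time after $\sigma$ with $X_T\ne x$, and set
$$w_m:=\mathbf 1\{m\text{ alive}\}\prod_{j=\sigma}^m\big(1-\varphi(X_j)+1/N\big)^{-1}.$$
For a bounded adapted process $b$, let $f^b$ be the density with respect to $\pi$ of the measure $\mathbb E\sum_{m\ge T}b_mw_m\delta_{X_m}$. This density exists and is bounded, uniformly over $|b|\le1$. Indeed, the first alive move has density at most $2q_\sigma(0)/\pi(x)$ with respect to $\pi$, each further alive step multiplies a bound on the density by at most $3$, and $w_m\le2^N$.

Let $\mathcal B$ be the class of adapted nonincreasing processes with values in $[0,1]$, and let $G:=\sup_{b\in\mathcal B}\mathcal E(f^b)<\infty$. Write $c_j=c_j^+-c_j^-$ for the decomposition into accumulated increases and decreases. For $b\in\mathcal B$,
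$$bc_j=\rho_j(b'-b''),\qquad b':=b\Big(1-\frac{c_j^-}{\rho_j}\Big)\in\mathcal B,\quad b'':=b\Big(1-\frac{c_j^+}{\rho_j}\Big)\in\mathcal B.\tag{7}$$

**The first move.** By (6), each step in the window leaves $x$ with probability at least $a(x)/2\ge\varphi(x)$. Thus $\mathbb E[w_m\mathbf 1\{T>m\}]\le2$. For $g\ge0$, summing over $m$ and using Cauchy–Schwarz gives
$$\mathbb E\big[w_{T-1}\mathbf 1\{T\text{ alive}\}g(X_T)\big]\le4N\int\bar q(x'-x)\alpha(x,x')g(x')\,dx'\le A\|g\|_\pi,$$
where $A:=4N\sqrt{q_\sigma(0)/\pi(x)}$ and $\|\cdot\|_\pi$ is the norm of $L^2(\pi)$.

**Energy estimate.** For bounded $g\ge0$ and alive $m$, the conditional expectation of $g(X_{m+1})\mathbf 1\{m+1\text{ alive}\}$ is at most
$$g(X_m)+\int_{\|v\|_\sigma\le\ell}\big(g(X_m+v)-g(X_m)\big)\,q_m(v)\,\alpha(X_m,X_m+v)\,dv.$$
Take $b\in\mathcal B$, multiply by $b_mw_m$, and sum over $m\ge T$. Using $b_{m+1}\le b_m$, the bound on the first move and (6), we get
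$$\int\Big(\frac1N-\varphi\Big)gf^b\,d\pi+\mathcal E^{1}(f^b,g)\le A\|g\|_\pi-\sum_j\mathcal E^{\psi_j}(f^{bc_j},g).$$
Here $\mathcal E^\psi$ is the bilinear form of $\mathcal E$ with $\bar q$ replaced by $\psi\bar q$. It appears because $\psi\bar q$ is even.

Choose $g=f^b$. By (7) and Cauchy–Schwarz, the last sum is at most $2G\sum_j\rho_j\le G/4$ in absolute value. With (5), this gives
$$\tfrac1N\|f^b\|_\pi^2+\tfrac12\mathcal E(f^b)\le A\|f^b\|_\pi+\tfrac14G.$$
Since $At-t^2/N\le NA^2/4$, taking the supremum over $b$ yields $G\le NA^2$. Substituting back gives $\|f^b\|_\pi\le2NA$. With $b=1$, we obtain $\mathbb E\sum_mw_m\le2N+2NA$. Finally, $\exp(\sum_{j=\sigma}^m\varphi(X_j))\le e\,w_m$ for alive $m$. ∎

### A.3 Proof of Thm. 1

We assume $\theta\le1/2$. The letters $c,C$ denote positive *absolute* constants, and $K$ denotes constants that may depend on $d,Q,\theta$. We take $k_0$ large after all of these have been fixed. The notation $o(1)$ refers to $k_0\to\infty$, uniformly in time.

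Let $n_0$ be the largest power of two not exceeding $L/k_0$. A *block* is an interval $[N,2N)$ where $N\ge n_0$ is a power of two. Set
$$\ell_m:=\log m,\quad s_m:=\frac1{\|e_1\|_m},\quad u_k(m):=\frac{100^{-k}}{s_m},\quad r_k(m):=q_m(0)v_k,\quad W_n:=1+\sum_{m\le n}y(X_m)^2.$$
Note that $r_k(m)$ bounds the probability of a move landing in $B_k$ at step $m$, and that $ms_m^2$ is nondecreasing. Let $\kappa_m$ be the index of the box containing $X_m$. Let $j(n)$ be the last $j<n$ with $X_{j+1}\neq X_j$, or $0$ if there is none.

Let $\tau$ be the first time $n\ge n_0$ at which one of the following conditions fails:

- **(C1)** $W_n\le\sqrt n$;
- **(C2)** $\|z_k-M_n\|_n\le\ell_n^{0.05}$ for every anchor;
- **(C3)** $|Z_n|\le2\sqrt{\ell_n}$;
- **(C4)** $n\le\ell_n^{0.06}\max\{j(n),n_0\}$.

For $n\le L$ we have $W_n\le5$, $S_1\preceq V_n\preceq KS_1$ and $\|z_k-M_n\|_n\le K$. So (C1) and (C2) hold on $[n_0,L]$. We will show that $\mathbb P(\tau<\infty)=o(1)$.

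**Lemma 1.** *Let $n_0\le m<\tau$ and $\ell=\ell_m$.*

*(a) We have $\theta m^{-1/2}\le s_m\le m^{-1/4}$, $\ s_m^2\le2\theta^2W_m/m$ and $u_{k_0}(m)\ge1/\ell$.*

*(b) For $v\in H$, $\|v\|_m\le K\ell^{0.05}|v|$. For $x$ in the support, $\|x-M_m-y(x)e_1\|_m\le K\ell^{0.05}$.*

*(c) We have $\ell^{-d}k^{-2d}u_k(m)\le r_k(m)\le\ell^du_k(m)$.*

*(d) If $u_j(m),u_k(m)\le3\sqrt\ell$, then $j,k\ge c\ell$, and $q_m(x-x')=(1+o(1))\,q_m(p_k-p_j)$ for $x\in B_k$, $x'\in B_j$.*

*Proof.* (a) We have $S_m\succeq S_1/m$, and $s_m^2\le\theta^2e_1^\top S_me_1\le2\theta^2W_m/m$ by (2). Now use (C1), together with $W_m\le1+4m/L$ and $L/m\le2k_0\le2\ell$.

(b) The differences of anchors span $H$, so both bounds follow from (C2).

(c) Let $S'$ be the submatrix of $S_m$ on the last $d-1$ coordinates. Then $\det S_m=(s_m/\theta)^2\det S'$. The eigenvalues of $S'$ are at most $L/m+K\le K\ell$, and at least $\ell^{-0.1}/K$ by (b). Hence $\ell^{-d}\le q_m(0)s_m\le\ell^d$.

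(d) The first claim follows from (a). In the norm $\|\cdot\|_m$, both boxes then have diameter at most $K\ell^{-3/2}$, and they are at distance at most $4\sqrt\ell$. ∎

The next lemma is the feedback that keeps the chain from being stranded.

**Lemma 2.** *Let $n_0\le m<\tau$ and $\ell=\ell_m$.*

*(a) If $X_{m+1}\in B_k$ and $\sqrt\ell/4\le u_k(m)\le3\sqrt\ell$, then*
$$u_k(m+1)^2\le u_k(m)^2\Big(1-\frac{\theta^2\|D_m\|_m^2}{2m}\Big),\qquad q_{m+1}(p_k-p_{k+1})\ge q_m(p_k-p_{k+1}).$$

*(b) We have $u_{\kappa_m}(m)\le3\sqrt\ell$. If (C3) holds at time $m+1$, then also $u_{\kappa_{m+1}}(m)\le3\sqrt\ell$, $\|D_m\|_m\le4\sqrt\ell$ and $s_{m+1}=(1+o(1))s_m$.*

*Proof.* (a) Let $t:=\theta^2\|D_m\|_m^2$, so that $1\ll t\ll m$. Let $v$ be $e_1$ or $p_k-p_{k+1}$. By Lemma 1(b), the angle $\omega$ between $v$ and $D_m$, in the inner product of $\|\cdot\|_m$, is $o(1)$. The Sherman–Morrison formula gives
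$$\|v\|_{m+1}^2=\|v\|_m^2\Big(1+\frac1m\Big)\Big(1-\frac{t\cos^2\omega}{m+t}\Big)\le\|v\|_m^2\Big(1-\frac t{2m}\Big).$$
For $v=e_1$ this is the first claim. Since $\log\det S_m$ increases by at most $t/m$, the quantity $\log q_m(v)$ increases by at least $\frac t{4m}(\|v\|_m^2-2)$. This is positive for $v=p_k-p_{k+1}$.

(b) We use induction on $m$. At time $n_0$ all $u_k$ are at most $K$. Let $k=\kappa_{m+1}$. If $k\ge\kappa_m$, then $u_k(m)\le3\sqrt\ell$ by the induction hypothesis. If $k<\kappa_m$, the move has norm at least $0.98u_k(m)-K\ell^{0.05}$, and (C3) gives the same bound. The bounds on $D_m$ and $s_{m+1}$ follow from Lemma 1(b) and (1).

Finally, either $u_k(m)<\sqrt\ell/4$, or $u_k(m+1)\le u_k(m)$ by (a). In both cases $u_k(m+1)\le3\sqrt{\ell_{m+1}}$. ∎

**Well-connected boxes.** Fix a block, let $\ell=\log N$, and split its times before $\tau$ into consecutive windows, the last one possibly truncated. Since $I\preceq V_m\preceq KN^2I$, there are at most $\ell^5$ windows. Within a window, each $u_k$ varies by a factor $1+o(1)$. Call $B_k$ *open* in the window starting at $\sigma$ if
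$$e^{\ell^{0.2}}/N\le u_k(\sigma)\le\sqrt\ell.$$
By Lemma 1(a), the indices of open boxes lie in $[c\ell,C\ell]$.

**Lemma 3.** *With probability $1-o(1)$, for every block, every such window $J$ and every box $B_k$ open in $J$,*
$$\#\{m\in J:X_m\in B_k\}\le C|J|/\ell+N/\ell^8.$$
*In particular, if at most $r$ open boxes are selected in each window, the chain spends at most $CrN/\ell$ times of the block in the selected boxes.*

*Proof.* Fix $\sigma<\tau$ in the block and an open $B_k$. Let $U$ be the union of the boxes with $N^{-1/4}\le u_j(\sigma)\le1$. By Lemma 1(a) there are at least $c\ell$ of them, and they are all open. So (3) gives $\pi(U)\ge c/\ell$ and
$$\beta:=2\pi(B_k)/\pi(U)\le C/\ell.$$

Take $x\in B_k$ and $x'\in B_j\subset U$, and let $i:=\max\{j,k\}$. Since $1/\pi_i\ge v_i$,
$$\bar q(x'-x)\min\{\pi(x),\pi(x')\}\ge r_i(\sigma)\,e^{-\|x'-x\|_\sigma^2/2}\,\pi(x)\pi(x')\ge\frac{\ell^{20}}N\pi(x)\pi(x').\tag{8}$$
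The last step uses Lemma 1(b,c) in two cases. If $u_k\le1$, the exponential is at least $e^{-K\ell^{0.1}}$ and $u_i\ge e^{\ell^{0.2}}/N$. If $u_k>1$, it is at least $N^{-0.6}$ and $u_i\ge N^{-1/4}$.

Integrate $f(x)^2\le2f(x')^2+2(f(x)-f(x'))^2$ over $B_k\times U$ against $\pi\otimes\pi$. By (8),
$$\int_{B_k}f^2\,d\pi\le\beta\int f^2\,d\pi+\frac{CN}{\ell^{19}}\mathcal E(f).$$
Also by (8), $a\ge c\ell^{19}/N$ on $B_k$. Thus $\varphi:=\frac{\ell^{10}}N(\mathbf 1_{B_k}-\beta)$ satisfies (5).

The bound of Prop. 2 is at most $N^3$, since $q_\sigma(0)\le N$ and $\pi(X_\sigma)\ge1$. By (C3), the times of the window before $\tau$ are alive. Hence, outside an event of probability $N^3e^{-\ell^2}$, we have $\sum_{j=\sigma}^m\varphi(X_j)\le\ell^2$ for all these times $m$. A union bound over $k$, $\sigma$ and $N$ concludes. ∎

**The outermost box.** An index $k$ is *far* at time $m$ if $\sqrt{\ell_m}/2<u_k(m)\le3\sqrt{\ell_m}$. At any time there is at most one far index. A step $m\in[n_0,\tau)$ is *far* if $\kappa_{m+1}$ is far at time $m$, and its *weight* is $\theta^2\ell_m/m$.

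**Lemma 4.** *With probability $1-o(1)$, the following hold.*

*(a) For every $n\in[n_0,\tau]$, the far steps before $n$ have total weight at most $(C\theta^2+10^{-3})\log n$.*

*(b) Every block contains at most $KN/\sqrt{\log N}$ far steps.*

*Proof.* A *visit* is a maximal run of consecutive far steps with the same index $k$. By Lemma 2(a), each of its steps $i$ multiplies $u_k^2$ by at most $\exp(-\theta^2\ell_i/(10i))$. While $k$ stays far, $u_k^2$ cannot decrease by more than a factor $36$. So a visit has total weight at most $40$.

No index is far at time $n_0$. If $X_m\in B_k$ and $k$ is far at time $m<\tau$, then Lemma 2 shows that step $m-1$ was already far with index $k$. Hence a visit can begin only at a time $m<\tau$ at which some $k$ is far and $X_m\notin B_k$. Call these times *candidates*. At a candidate, $\kappa_m>k$ by Lemma 2(b).

Let $\lambda:=q_m(p_k-p_{k+1})v_{k+1}$ at a candidate $m$. We compare entrance and exit probabilities.

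- From $B_{k+1}$, the chain enters $B_k$ with probability $(1+o(1))\,q_m(p_k-p_{k+1})\,\pi(B_k)/\pi_{k+1}\le2\lambda$.
- From $B_j$ with $j\ge k+2$, the acceptance probability is smaller. Moreover, the move has norm at least $0.999u_k(m)$, whereas $\|p_k-p_{k+1}\|_m\le0.991u_k(m)$. So the entrance probability is at most $2\lambda m^{-c}\le2\lambda/\ell_m$.
- During the visit, $q_i(p_k-p_{k+1})$ is nondecreasing in $i$ by Lemma 2(a). So, while the chain is in $B_k$ and $k$ is far, each step goes to $B_{k+1}$ with probability at least $\lambda/2$. The expected length of the visit is therefore at most $2/\lambda$.

Let $\xi_m\in[0,40]$ be the weight of the visit beginning at $m$, or $0$ if none begins. Since $\ell_i/i$ decreases, we have shown that
$$\mathbb E[\xi_m\mid\mathcal F_m]\le\eta_m:=\frac{4\theta^2}m\big(1+\ell_m\mathbf 1\{X_m\in B_{k+1}\}\big).$$
The box $B_{k+1}$ is open, and there are at most two such boxes per window. On the event of Lemma 3, the $\eta_m$ thus sum to at most $C\theta^2$ in each block.

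The successive candidates are stopping times, and $\xi_m$ is determined by the time of the next candidate. Since $e^t\le1+2t$ on $[0,1]$, the process $\exp\big(\frac1{40}\sum(\xi_m-2\eta_m)\big)$ is a supermartingale along the candidates. By the maximal inequality, the sum ever exceeds $t$ with probability at most $e^{-t/40}$.

For (a), start the sum at $n_0$ and take $t=10^{-3}\log n_0$. For (b), start it at $N$ and take $t=\sqrt{\log N}$. These failure probabilities sum to $o(1)$ over the blocks. At most one earlier visit overlaps the block, and each far step of the block weighs at least $\theta^2\log N/(2N)$. ∎

**The very small boxes.** We now bound holding times.

**Lemma 5.** *Let $n_0\le j<i\le j\ell$, where $\ell=\ell_j$. Suppose that $i<\tau$ and $X_{j+1}=\dots=X_i\in B_k$. Then $s_i\le K\sqrt\ell\,s_j$, and the conditional probability of a move at step $i$ is at least*
$$\min\{j^{-1/2},\ \ell^{0.95}r_k(j)/K\}.$$

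*Proof.* For $j\le t<i$ we have $D_t=(j/t)D_j$, so $S_i\preceq S_j+2D_jD_j^\top$. With $\gamma:=1+2\theta^2\|D_j\|_j^2$, it follows that
$$s_i\le\sqrt\gamma\,s_j\qquad\text{and}\qquad r_k(i)\ge r_k(j)/\sqrt\gamma.$$
By Lemma 2(b), $\gamma\le K\ell$.

If $u_k(i)\ge j^{-1/4}$, then $k\le C\ell$. By Lemma 1(c,d), a move within $B_k$ has probability at least $r_k(i)/2\ge j^{-1/2}$.

Otherwise $u_k(j)\le1$, and Lemma 1(b) improves the bound to $\gamma\le K\ell^{0.1}$. There are at least $\ell/K$ indices $k'\equiv k\pmod Q$ with $j^{-1/4}\le u_{k'}(i)\le1/\ell$. Their boxes lie within $\|\cdot\|_i$-distance $1$ of $X_i$ and have mass at least $\pi(B_k)$. Each is reached with probability at least $\frac12q_i(0)\pi(B_{k'})/\pi_k\ge r_k(i)/2$. ∎

Since $r_{k+1}\le r_k/100$, we have at any time, for all $t,R>0$,
$$\sum_{k:\,r_k\le R}r_ke^{-tr_k}\le C\min\{R,1/t\}.\tag{9}$$

It remains to show that each of the four conditions fails at time $\tau$ with probability $o(1)$.

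**Condition (C3).** It fails at time $n$ with probability at most $Kn^{-3/2}$, which is summable.

**Condition (C4).** Suppose that it fails at $\tau$ with $j:=j(\tau)\ge n_0$. Then the chain moved at step $j$ and stayed in place during the next $j\ell_j^{0.06}/2$ steps, all before $\tau$. By Lemma 5 and (9), this has probability at most
$$e^{-\sqrt j}+\mathbb E\sum_kr_k(j)\exp\big(-j\ell_j^{1.01}r_k(j)/K\big)\le\frac K{j\ell_j^{1.01}}.$$
The sum over $j\ge n_0$ is $o(1)$.

If $j(\tau)<n_0$, we apply Lemma 5 with $j=n_0$. Let $\bar r_k$ be the value of $r_k$ for the covariance $S_1/n_0$. Then $r_k(m)\le\bar r_k$ for $m\le n_0$, and $r_k(n_0)\ge\bar r_k/K$. For $k>k_0$ we thus have $\mathbb P(X_{n_0}\in B_k)\le n_0\bar r_k$. For $k=k_0$, the minimum in Lemma 5 is $n_0^{-1/2}$. The same computation bounds the probability of this case by $K\ell_{n_0}^{-1.01}$.

**Condition (C1).** We work on the events of Lemmas 3 and 4 and assume that (C3) never fails. For $n_0\le m<\tau$, write $u:=u_{\kappa_{m+1}}(m)\le3\sqrt{\ell_m}$. By Lemma 1(a),
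$$\log\frac{W_{m+1}}{W_m}\le\frac{4u^2s_m^2}{W_m}\le\frac{8\theta^2u^2}m.$$
The last step, $m=\tau-1$, contributes $o(1)$. The others are of three kinds.

- Steps with $u\le1$ contribute at most $C\theta^2$ per block.
- Steps with $1<u\le\sqrt{\ell_m}/2$ end in an open box. In each window, the sum of $u_k^2$ over the open boxes is at most $C\log N$. By Lemma 3, these steps also contribute at most $C\theta^2$ per block.
- A far step contributes at most $72$ times its weight.

If $\tau$ is finite, Lemma 4(a) therefore gives
$$\log W_\tau\le2+(C\theta^2+0.072)\log\tau.$$
We choose $\theta_0\le1/2$ with $C\theta_0^2\le1/4$, which is an absolute constant. Then (C1) holds at $\tau$.

**Condition (C2).** In a block, with $\ell=\log N$, call a time $m<\tau$ *deep* if $u_{\kappa_m}(m)<2e^{\ell^{0.2}}/N$. Call the block *bad* if it has more than $N/8$ deep times. Let $N_-:=\lfloor N/(2\ell^{0.06})\rfloor$, and suppose that $N_-\ge n_0$.

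If $m$ is deep, then $j:=j(m)\ge N_-$ by (C4). By Lemmas 5 and 1(c), $r_{\kappa_m}(j)\le R:=e^{2\ell^{0.2}}/N$. Summing over $j$ and over the box entered at step $j$, Lemma 5 and (9) give
$$\mathbb P(m\text{ is deep}\mid\mathcal F_{N_-})\le K\sum_{t=0}^{2N}\min\Big\{R,\frac1{t\ell^{0.95}}\Big\}\le K\ell^{-0.75}.$$
By Markov's inequality, the block is bad with conditional probability at most $K\ell^{-0.75}$.

For $N\ge L/4$, let $N'$ be the largest power of two not exceeding $N/\ell^{0.08}$. Then $N'_-\ge n_0$ and $2N'\le N_-$. So the blocks of $N$ and $N'$ are both bad with probability at most $K\ell^{-1.5}$. This is summable over powers of two, so with probability $1-o(1)$ no such pair is bad. We work on this event and on those of Lemmas 3 and 4.

Suppose that $n:=\tau$ is finite and larger than $L$, and choose the block with $n/4<N\le n/2$. One of $N,N'$, say $N^*$, gives a block that is not bad, and this block ends before $\tau$. We discard three kinds of times from it:

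- the deep times, of which there are at most $N^*/8$;
- the times that follow a far step, of which there are $o(N^*)$ by Lemma 4(b);
- the times spent in open boxes with $u_k>1/\ell$, of which there are $o(N^*)$ by Lemma 3, since each window has $O(\log\ell)$ such boxes.

At least $3N^*/4$ times remain, all spent in open boxes. Each residue class modulo $Q$ contains at most $C\ell/Q$ open indices per window, so by Lemma 3 it accounts for at most $CN^*/Q$ of these times. We fix $Q\ge4Cd$. Then at least $d$ classes each account for at least $N^*/(4Q)$ remaining times, since otherwise there would be at most $N^*/2$ such times in all.

At each remaining time $m$ we have $\|X_m-z_{\kappa_m}\|_n\le1$. Indeed, the component along $e_1$ has norm at most $2s_m/(\ell s_n)\le2\sqrt{n/m}/\ell=o(1)$. The component in $H$ has norm $o(1)$, by Lemma 1(b,d) and $S_n\succeq S_{n-1}/2$.

On the other hand, (2) gives
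$$\sum_{m\le n}\|X_m-M_n\|_n^2=\theta^{-2}\operatorname{tr}(S_n^{-1}\Sigma_n)\le dn/\theta^2.$$
Hence the anchors of our $d$ classes satisfy $\|z_k-M_n\|_n\le K\sqrt{n/N^*}\le K\ell^{0.04}$. Every anchor is an affine combination of these, with coefficients bounded by $K$. So (C2) holds at $\tau$.

**Conclusion.** We have shown that $\mathbb P(\tau=\infty)\ge1-\delta$ for large $k_0$. On this event, (2) and (C1) give $e_1^\top S_ne_1\le2W_n/n\le2n^{-1/2}$ for all $n\ge n_0$. Lemmas 1(a) and 2(b) give $y(X_n)\le2u_{\kappa_n}(n)s_n\le6n^{-1/4}\sqrt{\log n}$. ∎
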